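# The price of unknown demand in traffic signal timing: a tight competitive ratio for adaptive one-step MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much delay a traffic signal controller can lose, in the worst case, by not knowing future demand. The model is a point-queue network with constant parameters, exact measurements and arbitrary time-varying demand, in which any movement may be held at red. The benchmark knows all future demand, and its saturation rates are lower by a fraction $\epsilon$. An adaptive one-step model predictive controller (MPC), given neither demand nor parameters beyond an upper bound on saturation rates, has total delay within a factor $O(\theta/\epsilon)$ of the benchmark on every horizon. Here $\theta$ is an explicit load constant of the network, and the hidden constant depends only on the number of movements per link. For small $\epsilon$ this order is optimal: on some networks every controller loses $\Omega(\theta/\epsilon)$, even with known parameters, randomization and any finite demand preview. The same MPC also approximates the benchmark simultaneously for all nondecreasing convex queue costs that are linear up to one step's discharge. On grid-like networks with bounded mean trip length and comparable saturation rates, both guarantees are independent of the number of intersections.

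## I. Introduction

Green time has to be allocated before the traffic that will need it is known. The purpose of the allocation is to keep delay and queues small, but most guarantees for signal control say only that queues stay bounded.

Two families of controllers have such guarantees. Queuing-theoretic policies, including max-pressure [2], [3] and proportional allocation [4], maximize throughput without demand information; see [5] for a recent review. Optimization-based policies can target queue lengths directly, but they typically use a demand forecast, see [6]. Li and Savla [1] asked for a controller that makes the norm of the queues small and maximizes throughput when both demand and parameters are unknown. They proposed an identification stage followed by a demand-free one-step MPC and gave a stability analysis. Their evidence for good transient performance is numerical.

Existing performance bounds do not settle this question. Stability results for adversarial demand [7], [8] and finite-time bounds for stochastic models [9], [10] bound the queues in terms of load, burstiness or variance. They do not compare delay with the least delay achievable for the demand that occurs. Such comparisons are standard in online scheduling, where the benchmark is given less capacity [11]. Constant ratios are known with an arbitrarily small capacity advantage under a substitutes condition [12], with a factor above two for further classes [13], [14], and with a logarithmic factor for general polytopes [15], [16]. These results concern jobs served in a single stage. Multi-stage service has been studied on lines and trees [17], [18]. A signalized network has general phases, intermediate queues, turns and cycles, and to our knowledge no competitive bound on its total delay has been published.

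We prove three results. First, an adaptive version of the one-step MPC of [1] has total delay within a factor $O(\theta/\epsilon)$ of a clairvoyant benchmark with a fraction $\epsilon$ less capacity. There is no separate identification stage and no additive term. Second, the same trajectory approximates the benchmark for a whole class of convex costs at once. The class covers squared queues and overflow above a storage limit, up to a modification below one step's discharge. Both results also hold for max-pressure with known parameters. Third, for small $\epsilon$, no controller improves the order $\theta/\epsilon$ over all networks, even when saturation rates are equal and intersections have at most three movements.

Several tools are borrowed. Quadratic potentials come from [2], [3], and applying a potential to the lag behind a benchmark is a standard device in online scheduling [19]. Exponential spatial weights are familiar from energy estimates for differential equations [20]. The reduction of convex costs to threshold costs is the usual majorization argument, see [21]. No result of [1] is used in the proofs.

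Throughout, $\mathbf 1$ is the all-ones vector, $s_+=\max\{s,0\}$, and vector inequalities are componentwise. Time intervals consist of integers.

## II. Problem Formulation

We use the model of [1], [2]. The road network is a connected directed graph whose nodes are intersections and whose links are entry, internal or exit links. A *movement* $e=(i,j)$ is a pair of distinct links such that $i$ ends at the node where $j$ starts. It *touches* $i$ and $j$. Let $\mathcal M$ be the set of movements, $m=|\mathcal M|$, and $\mathcal M_n$ the set of movements at node $n$. Each link is touched by at most $\Delta\ge2$ movements; on a standard grid, $\Delta=6$.

Movement $e$ has queue length $x_e(t)\ge0$ and saturation rate $C_e$. A fraction $R_{jl}$ of the flow into an internal link $j$ joins movement $(j,l)$, with $\sum_lR_{jl}=1$. Put $P_{ef}=R_{jl}$ if $e=(i,j)$ and $f=(j,l)$, and $P_{ef}=0$ otherwise. Let $B=I-P^\top$.

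A *phase* at node $n$ is a subset of $\mathcal M_n$ that may move together. The control $u(t)$ splits the time step among the phases at each node. Let $S_e(u)$ be the total split of the phases containing $e$. The dynamics are

$$
x(t+1)=x(t)-Bz(t)+\lambda(t),\qquad z_e(t)=\min\{x_e(t),\,C_eS_e(u(t))\}. \tag{1}
$$

The demand $\lambda(t)\ge0$ is supported on movements leaving entry links and is otherwise arbitrary. The controller measures exactly the queue lengths and the flow into each exit link.

**Assumption 1.** Every movement belongs to a phase, and every subset of a phase is a phase.

**Assumption 2.** The parameters $C$ and $R$ are constant, $0<C_e\le1$ for all $e$, and $P^k\to0$ as $k\to\infty$.

*Remark 1.* Assumption 1 allows any movement to be held at red, and it is stronger than the phase assumption in [1]. The bound $C_e\le1$ fixes units: one unit of traffic is a known upper bound on what a movement discharges in one step. The last condition says that all vehicles eventually leave.

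Let $K_n$ be the set of vectors $(C_eS_e(u))_{e\in\mathcal M_n}$, and let $K=\prod_nK_n\subseteq[0,1]^{\mathcal M}$. By Assumption 1, $K$ is convex and downward closed. The discharges achievable in state $x$ are therefore exactly the $z\in K$ with $z\le x$. The *total delay*, meaning the total time spent in the network up to time $T$, is

$$
J_T(x)=\sum_{t=0}^T\|x(t)\|_1 .
$$

**Definition 1.** Let $0\le\epsilon<1$. An *$\epsilon$-benchmark* is any trajectory with $y(0)=x(0)$ and

$$
y(t+1)=y(t)-Bv(t)+\lambda(t),\qquad v(t)\in(1-\epsilon)K,\quad v(t)\le y(t).
$$

It may be chosen with knowledge of the parameters, the cost, the horizon and all future demand.

The bounds involve two constants. The first is

$$
\theta=\min\{s\ge0: g\in sK\},\qquad g=B^{-1}\mathbf 1. \tag{2}
$$

It is the load of the busiest intersection when one unit of traffic per step is injected at every movement. Note that $\mathbf 1\le g\le\theta\mathbf 1$. For the second, let $\operatorname{dist}(e,f)$ be the undirected graph distance between the nodes of $e$ and $f$, and set

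$$
\delta=\frac{\epsilon}{2\Delta\theta},\qquad V=\max_{c\in\mathcal M}\sum_{e\in\mathcal M}(1+\delta)^{-\operatorname{dist}(c,e)/2}. \tag{3}
$$

**Example 1.** On a one-way corridor with $L$ two-phase signals, one cross movement per signal and unit saturation rates, $\theta=L+1$.

More generally, call a network *grid-like* if at most $\kappa(k+1)^2$ movements lie within distance $k$ of any movement, for all $k\ge0$. Summing (3) gives $V=O(\kappa/\delta^2)$. Suppose also that the mean remaining trip has at most $L$ movements, that is, $\sum_{k\ge0}P^k\mathbf 1\le L\mathbf 1$. Since $P^k\mathbf 1$ is nonincreasing in $k$, we have $P^{\lceil2L\rceil}\mathbf 1\le\frac12\mathbf 1$. Hence

$$
g_f=\sum_{k\ge0}\sum_e(P^k)_{ef}\le\sum_{k\ge0}\kappa(k+1)^2\,2^{-\lfloor k/\lceil2L\rceil\rfloor}=O(\kappa L^3).
$$

If $\chi$ phases suffice to cover the movements at each node, then $\theta=O(\chi\kappa L^3/\min_eC_e)$. Neither bound involves the number of intersections.

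## III. Adaptive MPC

A movement $e$ is *identified* once $C_e$ and row $e$ of $P$ are known. Let $\mathcal I(t)$ be the set of identified movements, initially empty. At time $t$ the controller solves the convex quadratic program

$$
\min_z\ \|x(t)-Bz\|_2^2\quad\text{s.t.}\quad z\in K,\quad z\le x(t),\quad z_e=0\ \text{ for } e\notin\mathcal I(t). \tag{4}
$$

This program uses only identified parameters and no demand. Algorithm 1 in Appendix A applies its solution, except that a small share of green time is diverted to probe unidentified movements that have a queue. The algorithm does not know $\epsilon$, $\theta$ or the horizon.

*Remark 2.* When all movements are identified, (4) gives the same discharge as the one-step MPC of [1] under Assumption 1. Up to a constant, the entry terms of that objective are $(x_e-C_eS_e)^2$. They are at least $(x_e-z_e)^2$, with equality when $C_eS_e=z_e$, and Assumption 1 permits this choice.

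We also consider *max-pressure* [2], which knows $C$ and $R$. At each node it selects a phase maximizing the sum of $C_e(B^\top x(t))_e$ over its movements.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x$ be generated by Algorithm 1 or by max-pressure. For every initial state, demand, horizon $T$, $\epsilon\in(0,1)$ and $\epsilon$-benchmark $y$,*

$$
J_T(x)\le(3\Delta+1)\,\frac{\theta}{\epsilon}\,J_T(y).
$$

A bound on total delay does not prevent the delay of a whole city from collecting in a few queues. The next theorem rules this out whenever the benchmark avoids it.

**Theorem 2.** *In the setting of Theorem 1, let $A=50\Delta^2V^2\theta/\epsilon$. For every nondecreasing convex $f:[0,\infty)\to\mathbb R$ that is affine on $[0,1]$,*

$$
\sum_{t=0}^T\sum_{e\in\mathcal M}f\!\left(\frac{x_e(t)}{A}\right)\le\sum_{t=0}^T\sum_{e\in\mathcal M}f\big(y_e(t)\big).
$$

*Remark 3.* Neither $x$ nor $A$ depends on $f$, while $y$ may be optimized separately for each $f$. The choices $f(s)=\max\{s,s^2\}$ and $f(s)=(s-a)_+$ give

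$$
\sum_{t\le T}\|x(t)\|_2^2\le A^2\sum_{t\le T}\big(\|y(t)\|_2^2+\|y(t)\|_1\big),
$$

$$
\max_{t\le T}\|x(t)\|_\infty\le A\max\Big\{1,\ \max_{t\le T}\|y(t)\|_\infty\Big\}.
$$

On grid-like networks, $A=O(\kappa^2\Delta^6(\theta/\epsilon)^5)$. We do not claim that this exponent is optimal.

*Remark 4.* Maximal throughput is a special case. A strictly feasible constant demand satisfies $B^{-1}\lambda\in(1-\epsilon)K$ for some $\epsilon>0$. Then $v(t)=\sum_{k<t}(P^\top)^k\lambda$ and $y(t)=x(0)+v(t)$ define an $\epsilon$-benchmark. Hence $\|x(t)\|_\infty\le A(\|x(0)\|_\infty+1)$ for all $t$. Since both theorems hold for each demand sequence, they also hold in expectation for any random demand.

## IV. A Lower Bound for All Controllers

The delay of max-pressure is known to grow quickly with route length, see [22]. One might therefore suspect that the factor $\theta$ comes from the quadratic cost or the one-step horizon. In the worst case it cannot be avoided by any controller. Say that a controller has *preview $W$* if at time $t$ it knows $\lambda(s)$ for all $s<t+W$.

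**Theorem 3.** *For all integers $H\ge2$ and $k\ge1$ there is a network satisfying Assumptions 1 and 2, with unit saturation rates, $\Delta=3$ and $\theta=4H^k+1$, whose intersections have at most two maximal phases and at most $H+1$ movements, such that the following holds.*

*Let $0<\epsilon\le1/(50k)$ and $c_0\ge0$. Consider any controller, possibly randomized, that knows the parameters and $\epsilon$ and has a finite preview. Starting from $x(0)=0$, there are a demand sequence with $\lambda_e(t)\le1-\epsilon$, a horizon $T$ and an $\epsilon$-benchmark $y$ such that*

$$
\mathbb E\,J_T(x)\ge\frac{\theta}{4000\,\epsilon}\,J_T(y)+c_0 .
$$

*Remark 5.* With $k=1$, Theorem 1 is tight up to an absolute constant for all $\epsilon\le1/50$. With $H=2$, it is tight for intersections with three movements when $\epsilon$ is at most a small constant times $1/\log\theta$. Every $\epsilon$-benchmark is a $0$-benchmark, and the network does not depend on $\epsilon$. Thus no controller has a finite ratio on these networks unless the benchmark's capacity is reduced.

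In the construction, the controller repeatedly has to guess which of two platoons is urgent. Vehicles that it delays fall behind a wave of cross traffic moving along an arterial, so the errors of many rounds collect at one bottleneck. To let one vehicle overtake the wave, the controller must delay $H$ cross vehicles. These then fall behind waves on other arterials.

## V. Conclusions

In the point-queue model with a small capacity margin $\epsilon$, the worst-case price of unknown demand for total delay is $\Theta(\theta/\epsilon)$ when the number of movements per link is bounded. A one-step MPC attains this order while learning the parameters, and it approximates a broad class of convex costs without being retuned. Longer optimization horizons and finite previews cannot improve the worst-case order.

The lower bound concerns the worst network with a given $\theta$, so particular networks may admit smaller ratios. The probes in Algorithm 1 rely on exact measurements. Measurement noise, switching losses, finite link storage and the best constant in Theorem 2 are not addressed here.

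## References

[1] Z. Li and K. Savla, "Adaptive model predictive control for traffic signal timing with unknown demand and parameters," arXiv:2503.10934, 2025.

[2] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transp. Res. Part C*, 2013.

[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[4] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," *IEEE Trans. Autom. Control*, 2022.

[5] A. Al Asif, C. Tan, V. V. Gayah and H. Liu, "A review of max-pressure traffic signal control algorithms: State of the art and research opportunities," arXiv:2611.04029, 2026.

[6] P. Grandinetti, C. Canudas-de-Wit and F. Garin, "Distributed optimal traffic lights design for large-scale urban networks," *IEEE Trans. Control Syst. Technol.*, 2019.

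[7] W. Aiello, E. Kushilevitz, R. Ostrovsky and A. Rosén, "Adaptive packet routing for bursty adversarial traffic," *J. Comput. Syst. Sci.*, 2000.

[8] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *IEEE CDC*, 2010.

[9] Y. Liu, V. Y. F. Tan and Y. Xu, "Finite-time minimax bounds and an optimal Lyapunov policy in queueing control," arXiv preprint, 2025.

[10] H. Liang, C. Tang and Y. Xu, "Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds," arXiv:2606.18218, 2026.

[11] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[12] Q. Chen, S. Im and A. Petety, "Online scheduling via gradient descent for weighted flow time minimization," arXiv:2409.03020, 2024.

[13] M. Dinitz and B. Moseley, "Scheduling for weighted flow and completion times in reconfigurable networks," arXiv:2001.07784, 2020.

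[14] S. Jäger, A. Lindermayr and B. Zondervan, "Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling," arXiv:2610.32545, 2026.

[15] S. Im, J. Kulkarni and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, 2018.

[16] "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[17] A. Antoniadis et al., "Packet forwarding algorithms in a line network," *LATIN*, 2014.

[18] S. Im and B. Moseley, "Scheduling in bandwidth constrained tree networks," *SPAA*, 2015.

[19] S. Im, B. Moseley and K. Pruhs, "A tutorial on amortized local competitiveness in online scheduling," *SIGACT News*, 2011.

[20] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton Univ. Press, 1982.

[21] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, 2006.

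[22] M. Bramson, B. D'Auria and N. Walton, "Proportional switching in FIFO networks," arXiv:1412.4390, 2014.

## Appendix

### A. Algorithm

Each movement shares a link with at most $2\Delta-2$ others. We can therefore color the movements greedily with $0,\dots,2\Delta-2$ so that movements touching a common link have different colors.

**Algorithm 1 (Adaptive one-step MPC).** At each time $t$:

1. Solve (4) to obtain $z^\circ$. Choose splits $u^\circ$ that give no green to unidentified movements and satisfy $C_eS_e(u^\circ)=z_e^\circ$ for all $e$.
2. Let $\mathcal P$ be the set of unidentified movements that have $x_e(t)>0$ and color $t \bmod (2\Delta-1)$. Set $\mu=\min\{1,\min_{e\in\mathcal P}x_e(t)\}$, or $\mu=0$ if $\mathcal P$ is empty. Set
$$\alpha=\frac{\mu}{m\,(3\Delta+\|x(t)\|_1)}.$$
3. Apply $(1-\alpha)u^\circ$, give split $\alpha/m$ to the phase $\{e\}$ for each $e\in\mathcal P$, and give the remaining time to the empty phase.
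4. Use the next measurement to identify the movements in $\mathcal P$, and add them to $\mathcal I$.

To justify step 4, let $e=(i,j)\in\mathcal P$. Since $C_e\alpha/m\le x_e(t)$, we have $z_e=C_e\alpha/m>0$. No other movement touching $j$ is probed, so each of them has a known discharge, namely $(1-\alpha)z^\circ_f$.

If $j$ is an exit link, its inflow is measured and row $e$ of $P$ is zero. If $j$ is internal, then for each $f=(j,l)$ the known quantity $x_f(t+1)-x_f(t)+z_f$ equals $R_{jl}$ times the inflow to $j$. Summing over $l$ gives this positive inflow, and hence every $R_{jl}$. In both cases, subtracting the other discharges into $j$ gives $z_e$, and hence $C_e$.

Thus each movement is probed at most once, and it is both unidentified and nonempty only during a single run of at most $2\Delta-1$ steps.

### B. Preliminary lemmas

We use the bounds

$$
P^\top\mathbf 1\le(\Delta-1)\mathbf 1,\qquad \|B\|_\infty=\|B^\top\|_1\le\Delta,\qquad \|B\|_1=\|B^\top\|_\infty\le2 .
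$$

Fix an $\epsilon$-benchmark $y$ with discharges $v$. Omitting $t$ where possible, write

$$
\hat x=x-Bz\ge0,\qquad \hat y=y-Bv\ge0,\qquad d=x-y,\qquad p=B^\top\hat x,
$$

$$
h_n(p)=\max_{s\in K_n}\sum_{e\in\mathcal M_n}p_es_e .
$$

Demand cancels in the lag $d$:

$$
d(0)=0,\qquad d(t+1)=\hat x-\hat y=d(t)-B(z-v). \tag{5}
$$

Let $Z(t)=\sum_{s<t}z(s)$ and $\Lambda(t)=x(0)+\sum_{s<t}\lambda(s)$. Then $G(t)=\Lambda(t)+P^\top Z(t)$ is the vector of cumulative arrivals, and $x(t)=G(t)-Z(t)$.

**Lemma 1.** *Under any control, $\|Z(T)\|_1\le\|G(T)\|_1\le J_T(y)$.*

*Proof.* The first inequality holds because $x(T)\ge0$. Define the free-flow cumulative discharges by $F(0)=0$ and $F(t+1)=\Lambda(t)+P^\top F(t)$. Since $z\le x$, we have $Z(t+1)\le\Lambda(t)+P^\top Z(t)$. Induction gives $Z(t)\le F(t)$, and so $G(T)\le F(T+1)$.

The cumulative discharges $Z^y$ of the benchmark satisfy $Z^y\le F$ for the same reason. As $\mathbf 1^\top B\ge0$,

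$$
\|y(t)\|_1=\mathbf 1^\top\big(\Lambda(t)-BZ^y(t)\big)\ge\mathbf 1^\top\big(\Lambda(t)-BF(t)\big)=\mathbf 1^\top\big(F(t+1)-F(t)\big).
$$

Sum over $t=0,\dots,T$. ∎

**Lemma 2.** *Under Algorithm 1 or max-pressure there are vectors $r(t)\ge0$ such that*

(a) $\sum_{e\in\mathcal M_n}p_ez_e\ge h_n(p)-\sum_{e\in\mathcal M_n}r_e$ *for every node and time;*

(b) $\sum_{t<T}\|r(t)\|_1\le(2\Delta+1)J_T(y)$;

(c) $r_e(t)\le\hat y_e(t)+2\Delta^2+1$.

*Proof.* Consider Algorithm 1, and define

$$
r_e=(P^\top z)_e+x_e\,1_{\{e\notin\mathcal I\}}+\mu/m .
$$

Put $x^\circ=x-Bz^\circ$ and $p^\circ=B^\top x^\circ$. Fix $s\in K_n$. Let $\mathcal F$ consist of those $e\in\mathcal M_n$ with $z_e^\circ=x_e$ or $e\notin\mathcal I$, and obtain $s'\in K_n$ from $s$ by setting the coordinates in $\mathcal F$ to zero. Moving the $\mathcal M_n$-coordinates of $z^\circ$ slightly toward $s'$ preserves feasibility in (4). First-order optimality therefore gives $\sum_{e\in\mathcal M_n}p_e^\circ(s'_e-z_e^\circ)\le0$.

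For $e\in\mathcal F$ we have $p_e^\circ s_e\le x_e^\circ=(P^\top z^\circ)_e+x_e1_{\{e\notin\mathcal I\}}$. Hence

$$
\sum_{e\in\mathcal M_n}p_e^\circ(s_e-z_e^\circ)\le\sum_{e\in\mathcal M_n}\Big[(P^\top z^\circ)_e+x_e1_{\{e\notin\mathcal I\}}\Big]. \tag{6}
$$

It remains to account for the probes. We have $\|z-z^\circ\|_\infty\le\alpha$, so $\|p-p^\circ\|_\infty\le2\Delta\alpha$ and $(P^\top z^\circ)_e\le(P^\top z)_e+\Delta\alpha$. Also $|p_e^\circ|\le\|x^\circ\|_\infty\le\|x\|_1$ and $|s_e-z_e|\le1$. Replacing $(p^\circ,z^\circ)$ by $(p,z)$ in (6) thus introduces an error of at most $\alpha(3\Delta+\|x\|_1)=\mu/m$ per movement. This proves (a).

For (b), note that $x_e(t)\le G_e(T)$ for $t\le T$. Summed over movements and times $t<T$, the first term of $r$ contributes at most $\|Z(T)\|_1$. The second contributes at most $(2\Delta-1)\|G(T)\|_1$, by Appendix A. The third contributes at most $\|G(T)\|_1$, because $\mu\le\sum_{e\in\mathcal P}x_e$ and no movement is probed twice. Now apply Lemma 1.

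For (c), let $e$ be unidentified and nonempty at time $t$. At some time at most $2\Delta-1$ steps earlier, either $e$ was empty or the system was in its initial state, so $d_e\le0$ then. By (5), $d_e$ changes by at most $\Delta$ per step. Thus $x_e\le y_e+\Delta(2\Delta-1)\le\hat y_e+1+2\Delta^2-\Delta$. For every movement, the other two terms of $r_e$ sum to at most $\Delta$. This gives (c).

For max-pressure, put $p'=B^\top x$ and $r=z+|B^\top Bz|$. The selected service vector $s$ attains $h_n(p')$ at every node, and $z=\min\{x,s\}$. If $z_e<s_e$, then $p'_e(s_e-z_e)\le x_e=z_e$. Therefore

$$
\sum_{e\in\mathcal M_n}p'_ez_e\ge h_n(p')-\sum_{e\in\mathcal M_n}z_e .
$$

Since $p'-p=B^\top Bz$ and $K\subseteq[0,1]^{\mathcal M}$, (a) follows. Finally, $\|r\|_1\le(2\Delta+1)\|z\|_1$ and $r_e\le2\Delta+1$, which give (b) and (c). ∎

For weights $\varphi>0$, write $\langle a,b\rangle_\varphi=\sum_e\varphi_ea_eb_e$ and $Q_\varphi(t)=\frac12\langle d(t),d(t)\rangle_\varphi$.

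**Lemma 3.** *Let $\varphi$ be constant on each $\mathcal M_n$, and suppose that $|\varphi_e-\varphi_f|\le\eta\varphi_f$ whenever $P_{ef}>0$. Under either controller,*

$$
Q_\varphi(t+1)-Q_\varphi(t)\le-\Big(\frac\epsilon\theta-\eta\Delta\Big)\langle\hat x,\mathbf 1\rangle_\varphi+\Delta\langle\hat y,\mathbf 1\rangle_\varphi+\langle r,\mathbf 1\rangle_\varphi .
$$

*Proof.* Let $X=\langle\hat x,\mathbf 1\rangle_\varphi$ and $h=\sum_n\varphi_nh_n(p)$, where $\varphi_n$ is the value of $\varphi$ on $\mathcal M_n$. For any vector $w$,

$$
\big|\langle\hat x,Bw\rangle_\varphi-\langle p,w\rangle_\varphi\big|
=\Big|\sum_{e,f}w_eP_{ef}(\varphi_e-\varphi_f)\hat x_f\Big|
\le\eta\,\big\|P^\top|w|\big\|_\infty X. \tag{7}
$$

Take $w=g/\theta\in K$. Then $Bw=\mathbf 1/\theta$ and $P^\top w\le w\le\mathbf 1$, so

$$
h\ge\langle p,w\rangle_\varphi\ge(1/\theta-\eta)X. \tag{8}
$$

By convexity of the square and (5),

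$$
Q_\varphi(t+1)-Q_\varphi(t)\le-\langle\hat x,B(z-v)\rangle_\varphi+\langle\hat y,B(z-v)\rangle_\varphi .
$$

Since $\|z-v\|_\infty\le1$, the last term is at most $\Delta\langle\hat y,\mathbf 1\rangle_\varphi$. By (7), the first term is at most

$$
-\langle p,z\rangle_\varphi+\langle p,v\rangle_\varphi+\eta(\Delta-1)X .
$$

Lemma 2(a) gives $\langle p,z\rangle_\varphi\ge h-\langle r,\mathbf 1\rangle_\varphi$, and $v\in(1-\epsilon)K$ gives $\langle p,v\rangle_\varphi\le(1-\epsilon)h$. Combine these with (8) and $\epsilon\le1$. ∎

### C. Proof of Theorem 1

Apply Lemma 3 with $\varphi=\mathbf 1$ and $\eta=0$, and sum over $t<T$. Since $Q_\varphi(0)=0\le Q_\varphi(T)$, Lemma 2(b) yields

$$
\frac\epsilon\theta\sum_{t<T}\|\hat x(t)\|_1\le\Delta\sum_{t<T}\|\hat y(t)\|_1+(2\Delta+1)J_T(y).
$$

The two sums equal $J_T(x)-\|\Lambda(T)\|_1$ and $J_T(y)-\|\Lambda(T)\|_1$, respectively. The theorem follows because $\epsilon/\theta\le\Delta$. ∎

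### D. Proof of Theorem 2

#### 1) Reduction to thresholds

Every admissible $f$ has the form

$$
f(s)=f(0)+bs+\int_{[1,\infty)}(s-a)_+\,d\nu(a),
$$

with $b\ge0$ and $\nu$ a nonnegative measure. Theorem 1 handles the linear term, since $A\ge(3\Delta+1)\theta/\epsilon$. It suffices to prove, for each $a\ge1$, that

$$
\sum_{t\le T}\sum_e\big(x_e(t)-Aa\big)_+\le A\sum_{t\le T}\sum_e\big(y_e(t)-a\big)_+ . \tag{9}
$$

#### 2) Local drift

For each $c\in\mathcal M$, define

$$
\varphi^c_e=(1+\delta)^{-\operatorname{dist}(c,e)},\qquad Q_c=Q_{\varphi^c},\qquad D_c(t)=\sum_e\varphi_e^c|d_e(t)| .
$$

These weights are symmetric in $c$ and $e$, with $\varphi_c^c=1$ and $\sum_e\varphi^c_e\le\sum_e\sqrt{\varphi^c_e}\le V$. They satisfy the hypothesis of Lemma 3 with $\eta=\delta$, for which $\epsilon/\theta-\eta\Delta=\epsilon/(2\theta)$.

Use Lemma 2(c) together with $\hat x\ge|d(t+1)|-\hat y$ and $\hat y_e\le a+(y_e(t+1)-a)_+$. The total coefficient of $\hat y$ is at most $\Delta+2\le2\Delta$. Since $a\ge1$ and $2\Delta+2\Delta^2+1\le4\Delta^2$, we obtain

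$$
Q_c(t+1)-Q_c(t)\le-\frac{\epsilon}{2\theta}D_c(t+1)+4\Delta^2Va+2\Delta\sum_e\varphi_e^c\big(y_e(t+1)-a\big)_+ . \tag{10}
$$

#### 3) Counting centers with large lag

Set $M=48\Delta^2V^2\theta a/\epsilon$. At a given time, let $\mathcal A=\{c:2Q_c>M^2\}$. If $e\notin\mathcal A$, then $|d_e|\le\sqrt{2Q_e}\le M$. For $c\in\mathcal A$, splitting $2Q_c$ into terms inside and outside $\mathcal A$ gives

$$
M<\sqrt{2Q_c}\le\sum_{e\in\mathcal A}\sqrt{\varphi_e^c}\,|d_e|+\sqrt{MD_c}
\le\sum_{e\in\mathcal A}\sqrt{\varphi_e^c}\,D_e+\frac{M+D_c}{2}.
$$

Rearranging and summing over $c\in\mathcal A$,

$$
M|\mathcal A|\le(2V+1)\sum_{c\in\mathcal A}D_c\le3V\sum_{c\in\mathcal A}D_c .
$$

By the choice of $M$,

$$
4\Delta^2Va\,|\mathcal A|\le\frac{\epsilon}{4\theta}\sum_{c\in\mathcal A}D_c . \tag{11}
$$

#### 4) A truncated potential

Let $\Phi(t)=\sum_c(Q_c(t)-M^2/2)_+$, and take $\mathcal A$ at time $t+1$. A summand with $c\notin\mathcal A$ does not increase from $t$ to $t+1$. A summand with $c\in\mathcal A$ changes by at most $Q_c(t+1)-Q_c(t)$. By (10) and (11),

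$$
\Phi(t+1)-\Phi(t)\le-\frac{\epsilon}{4\theta}\sum_{c\in\mathcal A}D_c(t+1)+2\Delta V\sum_e\big(y_e(t+1)-a\big)_+ .
$$

Every $e$ with $|d_e|>M$ belongs to $\mathcal A$ and has $D_e\ge|d_e|$. Summing over $t<T$ and using $\Phi(0)=0\le\Phi(T)$ gives

$$
\sum_{t\le T}\sum_e\big(|d_e(t)|-M\big)_+\le\frac{8\Delta V\theta}{\epsilon}\sum_{t\le T}\sum_e\big(y_e(t)-a\big)_+ .
$$

Since $Aa\ge a+M$, we have $(x_e-Aa)_+\le(y_e-a)_++(|d_e|-M)_+$. As $A\ge1+8\Delta V\theta/\epsilon$, (9) follows. ∎

### E. Proof of Theorem 3

#### 1) Network

Let $N=H^k$. An *arterial* is a one-way street that passes through merge 1, crossing 1, ..., merge $N$, crossing $N$ and a terminal intersection, and then exits.

- At merge $i$ a side street, called *input $i$*, joins the arterial. The side movement and the through movement form separate phases. Merge 1 has only the side movement.
- At crossing $i$, one phase serves the through movement $e_i$. The other serves $H$ cross movements, each starting on its own entry link.
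- At the terminal, one phase serves the through movement $e_{N+1}$. The other serves a single cross movement from an entry link to an exit link.

Arrange the arterials in two complete $H$-ary trees with levels $0,\dots,k-1$. If an arterial has children, the $H$ cross movements of its crossing $i$ lead to input $i$ of its $H$ children, one each. At level $k-1$ they lead to separate exit links. Inputs $i$ of the two roots are fed by entry movements $a_i$ and $b_i$, which form the two phases of one further intersection. The entry movement feeding an input is called its *source*.

All subsets of phases are phases, all saturation rates are one, and each internal link has a single outgoing movement. Thus $\Delta=3$, and every route has at most $2N+2$ movements. The number $g_e$ counts $e$ and the movements upstream of it. The load in (2) is largest at a terminal, where the two movements have $g_e=4N$ and $g_e=1$. Hence $\theta=4N+1$.

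#### 2) Demand

Let $W$ be the preview and $\ell=2N+3$. Let $\tau$ be an integer that is sufficiently large in terms of the network, $\epsilon$, $W$ and $c_0$; in particular, $\ell\le\epsilon\tau$. Set

$$
\sigma=\Big\lfloor\frac{\tau}{50\epsilon}\Big\rfloor,\qquad \sigma_j=\sigma H^{k-j},\qquad T=2(N+k)\tau+N\sigma .
$$

Round $i$ is the interval $[2(i-1)\tau,2i\tau)$. Each tree has its own sequence of times $t_1<t_2<\cdots$. For $i\le N$, an independent fair coin declares one tree *urgent* in round $i$. That tree has $t_i=(2i-1)\tau$, and the other has $t_i=2i\tau$. For $i>N$, both have $t_i=2i\tau$. Thus $\tau\le t_{i+1}-t_i\le3\tau$.

Demand equals $1-\epsilon$ per step on the following intervals and is zero otherwise.

| Movements | Interval |
|---|---|
| $a_i$ and $b_i$ | $[2(i-1)\tau,\ (2i-1)\tau-\ell)$ |
| Cross movements of crossing $i$ at level $j<k-1$ | $[t_{i+j},\ t_{i+j+1}-\ell)$ |
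| Cross movements of crossing $i$ at level $j=k-1$ | $[t_{i+j},\ \infty)$ |
| Terminal cross movement at level $j$ | $[t_{N+1+j},\ \infty)$ |

#### 3) Benchmark

In round $i$, the benchmark holds the platoon bound for the nonurgent root until time $(2i-1)\tau$, and then releases it at rate $1-\epsilon$. It empties every other queue at every step.

On an arterial at level $j$, the platoon from input $i$ travels and exits within $[t_{i+j-1},t_{i+j})$, where $t_0=0$. Different platoons on an arterial therefore never meet. Each platoon also exits before cross traffic starts at any crossing or terminal that it passes on that arterial. No intersection needs two phases in the same step, so $v(t)\in(1-\epsilon)K$.

Only one queue is held in each of the $N$ rounds, and it is at most $\tau$. All other queues are at most one. Since $T$ is linear in $\tau$ up to rounding, for every outcome of the coins,

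$$
J_T(y)\le2N\tau^2+m(T+1)\le3N\tau^2 . \tag{12}
$$

#### 4) Unavoidable errors

Now consider the given controller. For an arterial $\beta$ at level $j$ and $1\le i\le N$, let $U_i^\beta$ be the queue at the source of input $i$ at time $t_{i+j}$. Let $\xi_i^\beta$ be the discharge of $e_i$ during $[t_{i+j},t_{i+j+1})$. Write $U^\beta=\sum_iU_i^\beta$ and $\xi^\beta=\sum_i\xi_i^\beta$.

Coin $i$ does not affect demand before time $(2i-1)\tau-\ell$. The decisions in the first $\tau-\ell-W$ steps of round $i$ are therefore independent of it. Movements $a_i$ and $b_i$ together discharge at most one unit per step. So in the first half of the round the urgent one discharges at most $(\tau+\ell+W)/2$ in expectation, while it receives $(1-\epsilon)(\tau-\ell)$. As $\epsilon\le1/50$ and $\tau$ is large,

$$
\mathbb E\sum_{\beta\text{ root}}U^\beta\ge0.47\,N\tau . \tag{13}
$$

#### 5) Cost of staying behind the wave

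Fix an arterial $\beta$ at level $j$. Let $w_i(t)$ be the total queue at $e_i$ and at all movements upstream of it, including sources. Vehicles leave this set only through $e_i$. Therefore

$$
w_i(t_{i+j})\ge w_{i-1}(t_{i+j-1})-\xi^\beta_{i-1}+U^\beta_i,\qquad 1\le i\le N+1,
$$

where $w_0=\xi_0^\beta=U^\beta_{N+1}=0$. Summing gives $w_{N+1}(t_{N+1+j})\ge U^\beta-\xi^\beta$.

From that time on, the sum of $w_{N+1}$ and the terminal cross queue gains at least $1-\epsilon$ and loses at most one per step. Over the next $\sigma_j$ steps, these queues contribute to $J_T(x)$ at least

$$
\sigma_j\big(U^\beta-\xi^\beta-\epsilon\sigma_j\big). \tag{14}
$$

#### 6) Cost of overtaking the wave

Let $q=t_{i+j+1}-t_{i+j}\le3\tau$. During this interval, each cross movement of crossing $i$ receives at least $(1-\epsilon)(q-\ell)$ and discharges at most $q-\xi_i^\beta$. At time $t_{i+j+1}$ its queue is therefore at least $\xi_i^\beta-4\epsilon\tau$. If $j<k-1$, it follows that every child $\beta'$ of $\beta$ satisfies

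$$
U^{\beta'}\ge\xi^\beta-4\epsilon N\tau . \tag{15}
$$

If $j=k-1$, demand at these cross movements continues, so each queue decreases by at most $\epsilon$ per step. Counting each of the $HN$ queues for the next $\sigma$ steps gives a contribution of at least

$$
\sigma_{k-1}\big(\xi^\beta-4\epsilon N\tau-\epsilon N\sigma\big). \tag{16}
$$

#### 7) Summation

The contributions (14) for all arterials and (16) for those at level $k-1$ involve disjoint sets of queues, at times up to $T$. We may therefore add them. Since $H\sigma_{j+1}=\sigma_j$, substituting (15) cancels every $\xi^\beta$. Each level has $2H^j$ arterials, so its weights $\sigma_j$ sum to $2N\sigma$. Also $\sum_{j<k}\sigma_j\le2N\sigma$. We obtain

$$
J_T(x)\ge N\sigma\Big(\sum_{\beta\text{ root}}U^\beta-6\epsilon N\sigma-8k\epsilon N\tau\Big).
$$

Now use (13), $\epsilon\sigma\le\tau/50$, $k\epsilon\le1/50$, and $\sigma\ge\tau/(51\epsilon)$ for large $\tau$:

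$$
\mathbb E\,J_T(x)\ge(0.47-0.12-0.16)\,N^2\sigma\tau\ge0.0037\,\frac{N^2\tau^2}{\epsilon}.
$$

Some fixed outcome of the coins satisfies the same bound, with the expectation taken only over the controller's randomization. By (12) and $\theta\le4.5N$,

$$
\frac{\theta}{4000\,\epsilon}\,J_T(y)\le0.0034\,\frac{N^2\tau^2}{\epsilon}.
$$

The difference between the two bounds exceeds $c_0$ for large $\tau$. ∎
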